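# Noise Amplification by the Orthogonal Greedy Algorithm under an Exaggerated Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho, Elad and Temlyakov proved that ℓ¹ minimization recovers sufficiently sparse representations in incoherent dictionaries stably at every noise level. For the orthogonal greedy algorithm, stopped when its residual reaches the noise level, they proved stability only for small noise. We ask how far that restriction can be removed if the algorithm may stop earlier, at τ times the noise level.

Let the sparsity be N and the mutual coherence at most β/N, where β < 1/2 is fixed. We consider the worst case over such dictionaries and over bounded noise. The least factor τ giving stability uniformly in N has exact order (1−2β)^(−3/2).

Below this order the failure is severe. For every τ ≥ 1 and a < 1, if β is close enough to 1/2 and N is large, the coefficient error can exceed the noise level by a factor exp(N^a). The exponent a cannot be raised to 1: for fixed τ > 1 and β < 1/2, the amplification is exp(o(N)).

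**Keywords.** Sparse representation, Incoherent dictionary, Orthogonal Matching Pursuit, Stopping rule, Global stability, All-pass filter.

## 1 Introduction

### 1.1 Sparse Recovery from Noisy Data

Let Φ be a finite real dictionary of unit-norm atoms. Its mutual coherence M is the largest absolute inner product between distinct atoms. We observe

$$y=\Phi\alpha_0+z,\qquad \|\alpha_0\|_0\le N,\qquad \|z\|\le\epsilon,$$

with ε > 0, and wish to estimate α₀. Unmarked norms are Euclidean.

The orthogonal greedy algorithm (OGA) begins with $r^{(0)}=y$. Step k selects an atom φ maximizing $|\langle r^{(k-1)},\phi\rangle|$; we call this maximum the *correlation* of the step. It then fits y by least squares on all selected atoms, leaving the residual $r^{(k)}$. Given τ ≥ 1, we stop at the first k ≥ 0 with $\|r^{(k)}\|\le\tau\epsilon$ and write $\hat\alpha_\tau$ for the fitted coefficients. All our results hold however ties are broken.

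### 1.2 Local and Global Stability

Donoho, Elad and Temlyakov [3] distinguish two kinds of guarantee. Their bound for ℓ¹ minimization is *global*: the error is at most a fixed multiple of ε, whatever the size of ε. Cai, Wang and Xu [2] extended it to the whole range (2N−1)M < 1.

The bound in [3] for OGA, with τ = 1, is *local*. It requires $\epsilon\le A(1-(2N-1)M)/2$, where A is the smallest nonzero magnitude in α₀. With more noise the algorithm may select wrong atoms, and that analysis ends.

Elsewhere in [3], an exaggerated noise level is used to keep wrong atoms out of the ℓ¹ solution. The same remedy suggests itself for OGA. To measure its effect, fix 0 < β < 1/2 and define

$$\Lambda_N(\beta,\tau)=\sup\frac{\|\hat\alpha_\tau-\alpha_0\|}{\epsilon}.$$

The supremum is over all dictionaries with M ≤ β/N, all data as above, and all runs. In this range OGA recovers α₀ exactly from noiseless data [10].

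### 1.3 Results

- **Enough exaggeration gives global stability** (Theorem 2.1). If τ ≥ 1 and $\tau^2\ge 3\beta(1-\beta)/(1-2\beta)^3$, then $\Lambda_N\le(1+\tau)/\sqrt\beta$ for all N.

- **Too little permits nearly exponential amplification** (Theorem 3.1). There is an absolute constant $c_0>0$ such that, if τ ≥ 1, p ≥ 2 is an integer and $p\,\tau^2(1-2\beta)^3\le c_0$, then $\Lambda_N\ge\exp(N^{1-1/p})$ for all large N.

- **For τ > 1 the amplification is subexponential** (Theorem 4.1). For fixed τ > 1 and β < 1/2, we have $\Lambda_N\le\exp(o(N))$.

Let $\tau_*(\beta)$ be the infimum of those τ ≥ 1 for which $\sup_N\Lambda_N(\beta,\tau)$ is finite. The first two results give

$$\sqrt{c_0/2}\;(1-2\beta)^{-3/2}\ \le\ \tau_*(\beta)\ \le\ (1-2\beta)^{-3/2}.$$

Thus no fixed exaggeration factor makes OGA uniformly stable on the range where ℓ¹ minimization is stable.

### 1.4 Contents

Sections 2–4 prove the three results in turn. The main construction is in Section 3. Section 5 discusses earlier work and the scope of the results.

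## 2 Stability Using a Large Tolerance

Call an atom *correct* if it lies in the support of α₀, and *wrong* otherwise.

**Theorem 2.1** *Let M ≤ β/N with 0 < β < 1/2, and put L = N/β. Suppose that τ ≥ 1 and*

$$\tau^2\ge\frac{3\beta(1-\beta)}{(1-2\beta)^3}.\tag{2.1}$$

*Then:*

*(a) when OGA stops, the atoms that are correct or selected number fewer than L−N+1, and their Gram matrix has all eigenvalues at least β;*

*(b)* $\|\hat\alpha_\tau-\alpha_0\|\le(1+\tau)\epsilon/\sqrt\beta$.

For β = 1/8 we may take τ = 1. So the stopping rule of [3] is itself globally stable when N ≤ 1/(8M).

**Proof.** After k < L steps, project the unselected atoms onto the orthogonal complement of the selected ones. Write the resulting Gram matrix as I − K. Then

$$|K_{ij}|\le 1/(L-k)\quad\text{for all }i,j.\tag{2.2}$$

This holds for k = 0. Projecting away atom l replaces $K_{ij}$ by $K_{ij}+K_{il}K_{lj}/(1-K_{ll})$, which turns a bound 1/ℓ into 1/(ℓ−1).

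Let σ ≤ ε be the distance from y to the span of the correct atoms. Split the current residual as r = x + z′, where z′ is the component of y orthogonal to all correct and all selected atoms. Put

$$W=\sigma^2-\|z'\|^2\ge0,\qquad D=\|r\|^2-\sigma^2,\qquad Q=\|x\|^2=W+D.$$

Until the algorithm stops, D > 0. A correct selection leaves W unchanged and lowers D, so it does not lower W/Q.

Consider a wrong selection ψ, with correlation χ, preceded by j < L−2N wrong selections. Let n ≥ 1 be the number of unselected correct atoms, and set h = L−N−j > N. The bound in (2.2) is then at most 1/(n+h). Expand x in the n projected correct atoms, and let A be the ℓ¹ norm of its coefficients. We have

$$Q\ge A^2\Big(\frac1n-\frac1{n+h}\Big),\qquad Q=\langle r,x\rangle\le\chi A,\qquad|\langle x,\psi\rangle|\le\frac A{n+h}.$$

Consequently

$$\chi-|\langle x,\psi\rangle|\ge\frac QA-\frac A{n+h}\ge\sqrt{Q\,\frac{(h-n)^2}{nh(n+h)}}\ge\sqrt{Q\delta_j},\qquad \delta_j=\frac{(L-2N-j)^2}{N(L-N)L}.$$

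Both $\chi^2$ and $\langle z',\psi\rangle^2$ are therefore at least $Q\delta_j$. So D falls and W rises by at least $Q\delta_j$. If D stays positive, W/(W+D) rises by at least $\delta_j$.

Suppose the algorithm has made ⌈L−2N⌉ wrong selections and has not stopped. Since W ≤ σ²,

$$\frac{(1-2\beta)^3}{3\beta(1-\beta)}\le\sum_{0\le j<L-2N}\delta_j\le\frac W{W+D}\le\frac{\sigma^2}{\|r\|^2}<\frac1{\tau^2}.$$

This contradicts (2.1) and proves the count in (a). Gershgorin's theorem bounds the eigenvalues below by 1−(L−N)/L = β. Claim (b) follows because $\|\Phi(\hat\alpha_\tau-\alpha_0)\|\le(1+\tau)\epsilon$. □

## 3 Instability Using a Smaller Tolerance

**Theorem 3.1** *There is an absolute constant $c_0>0$ with the following property. Fix 0 < β < 1/2, τ ≥ 1 and an integer p ≥ 2 such that*

$$p\,\tau^2(1-2\beta)^3\le c_0.\tag{3.1}$$

*For every sufficiently large N there are an overcomplete dictionary of O(pN) atoms with M ≤ β/N, a vector α₀ with N equal nonzero entries, and noise with ‖z‖ = ε > 0, such that every run of OGA gives*

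$$\|\hat\alpha_\tau-\alpha_0\|\ge\exp(N^{1-1/p})\,\epsilon .$$

The algorithm must be led to select a nearly dependent set of atoms. The difficulty is that an atom near the span of those already selected tends to have small correlation, and would lose to a correct atom.

The proof has three parts. Section 3.1 makes OGA span a direction that is almost orthogonal to every atom. Section 3.2 uses p such directions to produce huge coefficients while all correlations stay at least 1. Section 3.3 embeds this system in a sparse recovery problem with little noise.

### 3.1 A Nearly Invisible Direction

**Lemma 3.2** *For every sufficiently large integer L there are a Euclidean space of dimension O(L), a basis Ψ of unit vectors with coherence at most 1/L, a vector f, and a unit vector w such that:*

*(a) $\|f\|^2=O(L)$, and $|\langle f,\psi\rangle|\le3$ for ψ ∈ Ψ;*

*(b) OGA, run on f to zero residual, selects all of Ψ, always with correlation at least 2;*

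*(c) $|\langle w,\psi\rangle|\le1/L$ for ψ ∈ Ψ, and $|\langle w,r\rangle|\le1$ for every residual r of every run.*

*The implied constants are absolute.*

**Proof.** *Parameters.* Let $J=\lceil\log_2\log L\rceil$ and

$$\chi_k=2+2^{-k},\qquad\eta_k=2^{k-22}/L,\qquad\theta_k=8^{k-4}/L\quad(1\le k\le J),\qquad\theta_{J+1}=1.$$

For 1 ≤ k ≤ J set $n_k=\lceil\eta_k^{-1}\log(\theta_{k+1}/\eta_k)\rceil$, so that

$$(1-\eta_k)^{n_k}\,\theta_{k+1}\le\eta_k.\tag{3.2}$$

We have $n_k=O(Lk2^{-k})$ for k < J and $n_J=O(L)$, so $\sum n_k=O(L)$. Also $\theta_k=O(\log^3L/L)$ for k ≤ J. Hence $\theta_k$ and $n_k\theta_k^2$ tend to zero uniformly in k ≤ J.

*Construction.* Stage 0 consists of orthonormal atoms $e_1,\dots,e_{2L}$. Initialize

$$f=3\sum_i e_i,\qquad u=L^{-1/2}\sum_{i\le L}e_i,\qquad v=L^{-1/2}\sum_{i>L}e_i.$$

Stage k = 1, …, J begins by interchanging u and v. Within this stage write $\eta=\eta_k$, $\theta=\theta_k$ and $\vartheta_t=\theta(1+\theta^2)^{-t}$. For $t=0,\dots,n_k-1$, enlarge the space by two new orthonormal directions $q_t,q_t'$ and create the pair of atoms

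$$\psi_t^\pm=\tfrac1{\sqrt2}\Big[\big(\sqrt{\vartheta_t}\,u+\sqrt{1-\vartheta_t}\,q_t\big)\pm\big(\sqrt\eta\,v+\sqrt{1-\eta}\,q_t'\big)\Big].$$

Then update

$$u\leftarrow\sqrt{1-\vartheta_t}\,u-\sqrt{\vartheta_t}\,q_t,\qquad v\leftarrow\sqrt{1-\eta}\,v-\sqrt\eta\,q_t',\qquad f\leftarrow f+\frac{\sqrt2\,\chi_k}{\sqrt{1-\vartheta_t}}\,q_t.$$

Let $H_k$, $u_k$, $v_k$ be the space and the two vectors at the end of stage k, and put $w=v_J$. After each pair, the atoms created form a basis of the space created. Clearly $\|f\|^2=O(L)$.

*Coherence.* Let ξ be w or an atom from a stage later than k. We claim that its projection on $H_k$ is

$$a\,u_k+b\,v_k,\qquad\text{with }a^2\le\eta_{k+1},\quad b^2\le\theta_{k+1}.\tag{3.3}$$

This is immediate for k = J, and for atoms of stage k+1. In the other cases use downward induction. The projection of $u_{k+1}$ on $H_k$ is $v_k$ times a factor in [0,1], and $\eta_{k+2}\le\theta_{k+1}$. The projection of $v_{k+1}$ is $(1-\eta_{k+1})^{n_{k+1}/2}u_k$, and (3.2) applies. This proves the claim.

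Each passage from $(u,v,q_t,q_t')$ to the new pair of atoms and the updated u, v is an orthogonal change of basis. Therefore w and the atoms of stages 1, …, J form an orthonormal set. By (3.3) with k = 0, their inner products with each $e_i$ are at most $\sqrt{\theta_1/L}\le1/L$ in magnitude.

*Residuals.* Call a residual *regular* if it results from selecting an initial segment of the atoms in order of creation, with any order allowed inside stage 0 and inside each pair. Write it as $r=\sum r_k$, with $r_0\in H_0$ and $r_k\in H_k\ominus H_{k-1}$.

The vector $r_0$ is 3 times a sum of distinct $e_i$. For k ≥ 1, either $r_k=0$ or, for some s,

$$r_k=\sqrt2\,\chi_k\Big[\kappa\frac{q_s}{\sqrt{1-\vartheta_s}}\pm\kappa'\frac{q_s'}{\sqrt{1-\eta}}+\sum_{t>s}\frac{q_t}{\sqrt{1-\vartheta_t}}\Big].\tag{3.4}$$

If pair s is untouched, then (κ, κ′) = (1, 0), and both its atoms have inner product $\chi_k$ with $r_k$. If one of them has been selected, projection in the plane of $q_s,q_s'$ gives

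$$\kappa=\kappa'=\frac{1-\eta}{2-\vartheta_s-\eta}\in\Big[\frac12,\frac23\Big],$$

where we used $\eta<\vartheta_s$. The other atom then has inner product $2\kappa\chi_k\ge\chi_k$.

*Competition within a stage.* For $0\le i<t\le n_k$ define

$$D_{it}=\sqrt{\frac{\vartheta_i\vartheta_t}{1-\vartheta_i}}\prod_{i<l<t}\sqrt{1-\vartheta_l},\qquad S_t=\sum_{i<t}D_{it}.$$

Then $S_0=0$ and

$$S_{t+1}=\frac{(1-\vartheta_t)S_t+\vartheta_t}{\sqrt{(1-\vartheta_t)(1+\theta^2)}}.$$

We claim that $S_t\le2-\theta$. If this holds for t, the numerator is at most $(2-\theta)(1-c\vartheta_t)$, with c = (1−θ)/(2−θ). For θ ≤ 1/10,

$$(1-c\vartheta_t)^2\le1-\vartheta_t+\theta^2\Big(\frac1{2-\theta}+\frac14\Big)\le(1-\vartheta_t)(1+\theta^2),$$

which completes the induction.

For t > s, formula (3.4) gives

$$\frac{\langle r_k,\psi_t^\pm\rangle}{\chi_k}=1-\kappa D_{st}-\sum_{s<i<t}D_{it}+\kappa'E,\qquad|E|\le\frac\eta{\sqrt{1-\eta}}.$$

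Since η ≤ θ/4096 and $\vartheta_t=(1-o(1))\theta$, the number |E| is smaller than both $D_{t-1,t}$ and θ. The right side is thus at most $1-\kappa(D_{t-1,t}-|E|)<1$, and at least $1-S_t-|E|>-1$. Hence

$$|\langle r_k,\psi_t^\pm\rangle|<\chi_k\qquad(t>s).\tag{3.5}$$

*Competition between stages.* For ξ as in (3.3), we claim that

$$|\langle r_k,\xi\rangle|<2^{-k-1}.\tag{3.6}$$

For k = 0 the left side is at most $6\sqrt{L\theta_1}<1/2$. For k ≥ 1, formula (3.4) yields

$$|\langle r_k,u_k\rangle|\le\frac{\sqrt2\,\chi_kS_{n_k}}{\sqrt{\vartheta_{n_k}}}\le\frac8{\sqrt{\theta_k}},\qquad|\langle r_k,v_k\rangle|\le3\sqrt{\eta_k}.$$

By (3.3), the left side of (3.6) is at most

$$8\sqrt{\eta_{k+1}/\theta_k}+3\sqrt{\eta_k}=2^{-k-3/2}+o(2^{-J}).$$

This proves (3.6) for large L.

*Conclusion.* Let r be regular, and let i be the first unfinished stage. The atoms next in order have correlation at least $\chi_i$. By (3.5), later pairs of stage i have less. An atom ψ of a stage j > i satisfies $|\langle r_j,\psi\rangle|\le\chi_j$, since that stage is untouched. Therefore

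$$|\langle r,\psi\rangle|<\chi_j+\sum_{i\le k<j}2^{-k-1}=\chi_i.$$

By induction every residual of OGA is regular, which gives (b). Taking r = f completes (a). Summing (3.6) with ξ = w completes (c). □

### 3.2 Amplification

We next need a triangular matrix with a huge inverse whose natural order is also the greedy order. A cascade of all-pass filters on widely separated time scales provides one.

Fix p ≥ 2 and put

$$\gamma=L^{-1/p},\qquad b_i=1-\gamma^i,\qquad B(x)=\prod_{i=1}^p\frac{b_i-x}{1-b_ix},\qquad d=B(0).$$

For large L we have 1−2γ ≤ d < 1. Let T be the L × L lower triangular Toeplitz matrix whose first column lists the Taylor coefficients of B. Let s(n) be the coefficient of $x^n$ in B(x)/(1−x), so that s(0) = d.

**Lemma 3.3** *For fixed p ≥ 2 and sufficiently large L:*

*(a) $TT^{\mathsf T}+UU^{\mathsf T}=I$ for some L × p matrix U;*

*(b) |s(n)| < d for 1 ≤ n < L;*

*(c) the first column of $T^{-1}$ has sum at least $\exp(L^{1-1/p})$.*

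**Proof.** The matrix $T_i$ of the i-th factor has diagonal $b_i$ and entries $-(1-b_i^2)b_i^{l-j-1}$ for l > j. Summing a geometric series gives

$$(I-T_iT_i^{\mathsf T})_{lj}=(1-b_i^2)b_i^{l+j-2},$$

a positive semidefinite matrix of rank one. Since $T=T_1\cdots T_p$, claim (a) follows by repeated use of

$$I-XYY^{\mathsf T}X^{\mathsf T}=(I-XX^{\mathsf T})+X(I-YY^{\mathsf T})X^{\mathsf T}.$$

Partial fractions give

$$\frac{B(x)}{1-x}=\frac{(-1)^p}{1-x}+\sum_i\frac{A_i}{1-b_ix},\qquad\frac1{(1-x)B(x)}=\frac{(-1)^p}{1-x}+\sum_i\frac{A_i}{b_i-x},$$

where

$$A_i=(1+b_i)\prod_{j\ne i}\frac{1-b_ib_j}{b_j-b_i}=2(-1)^{i-1}+O(\gamma).$$

The sum in (c) is the coefficient of $x^{L-1}$ in the second function, namely $(-1)^p+\sum A_ib_i^{-L}$. Now $b_1^{-L}\ge\exp(\gamma L)$, whereas $b_i^{-L}\le\exp(2\gamma^2L)$ for i ≥ 2. This proves (c).

For (b), put $x_i=b_i^n$, $x_0=0$ and $x_{p+1}=1$. The first expansion gives, with C depending only on p,

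$$\Big|s(n)-\sum_{i=0}^p(-1)^i(x_{i+1}-x_i)\Big|\le C\gamma.\tag{3.7}$$

The gaps $x_{i+1}-x_i$ are nonnegative and sum to 1. Set K = C+3.

Suppose K ≤ n < L. Take the least i ≥ 1 with $t=n\gamma^i\le K$. Then i ≤ p and Kγ ≤ t ≤ K. For small γ,

$$x_{i+1}-x_i\ge1-\gamma t-e^{-t}\ge K\gamma/2,$$

$$x_i-x_{i-1}\ge e^{-2t}-e^{-t/\gamma}\ge e^{-2K}(1-e^{-K/2})\ge K\gamma/2.$$

In the first line, concavity in t reduces the check to the two endpoints. These two gaps enter (3.7) with opposite signs. Hence |s(n)| ≤ 1−Kγ+Cγ < d.

For the finitely many n < K, direct expansion gives $s(n)=1-(2n+1)\gamma+O(\gamma^2)$. So 0 < s(n) < s(0) when 1 ≤ n < K. □

**Lemma 3.4** *There is an absolute constant $C_1\ge1$ with the following property. For fixed p ≥ 2 and sufficiently large L, there are a basis of O(pL) unit vectors with coherence at most 1/L, and a vector f in its span, such that:*

*(a) $\|f\|^2\le C_1pL$, and $|\langle f,\psi\rangle|\le3$ for every atom ψ;*

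*(b) OGA, run on f to zero residual, selects every atom, always with correlation at least 1;*

*(c) some coefficient of f in this basis is at least $\exp(L^{1-1/p})$.*

**Proof.** Take p mutually orthogonal copies $(\Psi_i,f_i,w_i)$ of Lemma 3.2, and new orthonormal directions $q_1,\dots,q_L$. Add L atoms $\zeta_l$ and define f by

$$\zeta_l=\sum_jT_{lj}q_j+\sum_iU_{li}w_i,\qquad f=\sum_if_i+\frac1d\sum_jq_j.$$

The $\zeta_l$ are orthonormal by Lemma 3.3(a). Together with Lemma 3.2(c), this gives the coherence bound. Each row of U has squared norm at most 1−d².

Until some $\zeta_l$ is selected, the algorithm interleaves runs on the p copies. During this time

$$|\langle r,\zeta_l\rangle|\le\frac{|s(l-1)|}d+\sum_i|U_{li}|\le1+\sqrt{p(1-d^2)}<2.$$

So all the copies are finished first, and the $w_i$ then lie in the selected span.

After the further selections $\zeta_1,\dots,\zeta_{j-1}$, the residual is $d^{-1}\sum_{i\ge j}q_i$. Its inner product with $\zeta_l$ is s(l−j)/d for l ≥ j. By Lemma 3.3(b), the next selection is $\zeta_j$, with correlation 1. This proves (b), and (a) is now immediate.

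The coefficient vector c of f on the $\zeta_l$ solves $T^{\mathsf T}c=d^{-1}\mathbf 1$. Thus $c_1$ is 1/d times the sum in Lemma 3.3(c). □

### 3.3 Planting a Sparse Signal

We now prove Theorem 3.1 with $c_0=1/(400C_1)$. Put g = 1−2β. Condition (3.1) forces g < 1/4, so β > 3/8. Let

$$L=\lceil N/\beta\rceil+1,\qquad\nu=\sqrt{L/(L-1)}.$$

Take the atoms and the vector f of Lemma 3.4, and call these atoms the *amplifier*. All asymptotics below are for N → ∞ with β, τ, p fixed.

*The dictionary.* Let $\ell_0$ be the largest integer for which $\omega=1/N-1/\ell_0$ is at most $1/(8C_1pL)$. For large N we have $N<\ell_0<2N-1$. Put μ = 1/(2ω). Then $\mu\ge4C_1pL$ and $\mu\sim4C_1pL$. Define ρ > 0 by

$$\rho^2=\mu/2-\|f\|^2\ \ge\ \mu/4.$$

In three further mutually orthogonal spaces take:

- a unit vector $e_*$;
- orthogonal vectors $h_k$, for $\ell_0<k\le L$, with $\|h_k\|^2=1/(k-1)-1/k$;
- vectors $o_1,\dots,o_N$ with $\langle o_i,o_j\rangle=\delta_{ij}-1/N$, so that $\sum o_i=0$.

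Set $x'=(f+\rho e_*)/\mu$ and $\bar x=x'+\sum h_k$. Then $\|x'\|^2=\omega$ and $\|\bar x\|^2=1/N-1/L$. The *correct atoms* and the *decoys* are, respectively,

$$\phi_i=\nu(\bar x+o_i)\quad(1\le i\le N),\qquad\psi_\ell=\nu\Big((\ell-1)h_\ell-\sum_{k>\ell}h_k\Big)\quad(\ell_0<\ell\le L).$$

Telescoping shows that these are unit vectors with mutual inner products ±1/(L−1). The decoys are orthogonal to the amplifier. A correct atom and an amplifier atom have inner product at most 3ν/μ ≤ 1/L in magnitude. Thus M ≤ 1/(L−1) ≤ β/N.

To make the dictionary overcomplete, append the L vertices of a regular simplex in an orthogonal copy of $\mathbb R^{L-1}$. They preserve the coherence bound and will never be selected.

*The data.* Let

$$\Phi\alpha_0=\frac\mu{\nu N}\sum_i\phi_i=\mu\bar x,\qquad z=4g\mu\sum_{k\ge2N}h_k,\qquad\epsilon=\|z\|.$$

Then $\epsilon^2\sim8g^3\mu^2/N$. By (3.1), for large N,

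$$\frac{\rho^2}{\epsilon^2}\ge(1+o(1))\frac\beta{128\,C_1pg^3}>\tau^2.$$

The residual retains the component $\rho e_*$ until a correct atom is selected. So OGA cannot stop before then.

*All decoys and amplifier atoms come first.* Divide the decoys into the groups ℓ ≥ 2N and ℓ < 2N. Permutations within a group preserve the Gram matrix and the inner products with y. We may therefore assume that ties within a group go to the largest index.

Suppose no correct atom has been selected, and the remaining decoys are those of index at most ℓ, where $\ell>\ell_0$. The residual is

$$r=\mu\sum_{\ell_0<k\le\ell}\big(1+4g\,1_{k\ge2N}\big)h_k+r'.$$

Here r′ is the residual of μx′ after projection on the selected amplifier atoms. In particular $\langle r',x'\rangle=\|r'\|^2/\mu\in[0,\mu\omega]$. In the two cases below, inner products with r are measured in units of νμ.

If ℓ < 2N, each remaining decoy has inner product 1/ℓ. Each correct atom has inner product between 0 and 1/N−1/ℓ, which is smaller.

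If ℓ ≥ 2N, the remaining decoys of the first and second groups have inner products

$$\frac{1+4g}\ell\qquad\text{and}\qquad\frac{1+4g}\ell-\frac{4g}{2N-1}.$$

Each correct atom has inner product between 0 and $\frac1N+\frac{4g}{2N-1}-\frac{1+4g}\ell$. The first group strictly beats both competitors in magnitude provided

$$\frac{2(1+4g)}L>\frac1N+\frac{4g}{2N-1}.$$

After multiplication by N, the two sides tend to (1−g)(1+4g) and 1+2g. The inequality therefore holds for large N, since 0 < g < 1/4.

Thus every decoy is selected before any correct atom. Once the decoys are exhausted, a correct atom has correlation at most νμω = ν/2 < 1. By Lemma 3.4(b), the amplifier is also finished before any correct atom is selected.

*The final steps.* It remains to fit $\rho e_*$ by the projected correct atoms $\nu(\rho e_*/\mu+o_i)$. Suppose k ≥ 1 of them have been selected, with coefficients summing to tμ/ν. For given t, equal coefficients are optimal, and the squared residual is

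$$(1-t)^2\rho^2+t^2E_k,\qquad E_k=\mu^2\Big(\frac1k-\frac1N\Big).$$

Least squares gives $1-t=E_k/(\rho^2+E_k)$, with squared residual at most $E_k$.

Now $E_{N-1}\asymp1$, while $\epsilon^2\asymp\rho^2\asymp N$. So OGA stops with 1 ≤ k ≤ N−1. At that point 1−t ≥ c/N, with c > 0 independent of N.

In the span of the amplifier, y has component f and the correct atoms contribute tf. The amplifier atoms must supply (1−t)f. By Lemma 3.4(c),

$$\frac{\|\hat\alpha_\tau-\alpha_0\|}\epsilon\ge c'N^{-3/2}\exp(L^{1-1/p}).$$

Since L > 2N, this exceeds $\exp(N^{1-1/p})$ for large N. □

### 3.4 Interpretation

- The example needs neither strong noise nor unequal coefficients. Its noise-to-signal ratio $\epsilon/\|\Phi\alpha_0\|$ is asymptotically at most $4(1-2\beta)^{3/2}$.

- The fitted signal is accurate, since $\|\Phi(\hat\alpha_\tau-\alpha_0)\|\le(1+\tau)\epsilon$. The failure lies in the representation, which is the object of recovery in [3].

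- On the same data and with the same tolerance, ℓ¹ minimization has error at most a multiple of ε that does not depend on N [2].

## 4 Can the Amplification Be Exponential?

For any fixed τ, the exponent in Theorem 3.1 approaches 1 as β approaches 1/2. We now show that, when τ > 1, the greedy rule prevents exponential growth.

**Theorem 4.1** *Fix 0 < β < 1/2 and τ > 1. There is C = C(β,τ) such that, for all sufficiently large N,*

$$\Lambda_N(\beta,\tau)\le\exp\Big(CN\sqrt{\frac{\log\log N}{\log N}}\Big).$$

Throughout this section L = N/β, and constants depend only on β and τ. We first control the length of the run, then the determinant of the selected Gram matrix.

### 4.1 Length of the Run

Normalize ε = 1. Choose a constant τ′ ≥ τ satisfying (2.1). Let $k_0\le m$ be the stopping times of the same run for τ′ and τ. If $k_0=m$, Theorem 2.1 suffices, so assume $k_0<m$.

By Theorem 2.1, the vector $v=\alpha_0-\hat\alpha_{\tau'}$ has ‖v‖ = O(1) and $\|v\|_1=O(\sqrt L)$. Let $\chi_t$ be the correlation of step t. Since $r^{(k_0)}=z+\Phi v$, for $k_0\le t<m$ we have

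$$\|r^{(t)}\|^2=\langle r^{(t)},r^{(k_0)}\rangle\le\|r^{(t)}\|+\chi_{t+1}\|v\|_1.$$

As $\|r^{(t)}\|>\tau>1$, this gives $\chi_{t+1}\ge c/\sqrt L$. Each such step lowers the squared residual by at least c²/L. Hence m = O(L).

Let $\psi_1,\dots,\psi_m$ be the selected atoms, which are linearly independent. Let $q_1,\dots,q_m$ be their Gram–Schmidt orthonormalization. Put

$$R_{lj}=\langle\psi_l,q_j\rangle,\qquad G=RR^{\mathsf T},\qquad d_t=R_{tt},\qquad a_t=\langle y,q_t\rangle.$$

The matrix R is lower triangular. Multiply all $a_t$ and $\chi_t$ by $\sqrt L/c$. After this rescaling,

$$\chi_t=d_t|a_t|\ge1\quad(t>k_0),\qquad\sum_{t>k_0}a_t^2=O(L).\tag{4.1}$$

Incoherence gives, in Frobenius norm,

$$\|R^{\mathsf T}R-I\|_F=\|G-I\|_F\le m/L=O(1).\tag{4.2}$$

### 4.2 The Determinant

**Lemma 4.2** *Uniformly in t, $\sum_{j\le t<l}R_{lj}^2=O(1)$. Consequently*

$$\sum_{l>j}(l-j)R_{lj}^2=O(L).\tag{4.3}$$

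**Proof.** Let $u_i$ be the left singular vectors of $[\psi_1,\dots,\psi_t]$, with squared singular values $\lambda_i$. The first sum equals $\sum_i\sum_{l>t}\langle u_i,\psi_l\rangle^2$.

By (4.2), only O(1) indices have $\lambda_i<1/2$, and each contributes at most ‖G‖ = O(1). The other indices together contribute at most $2\sum_{j\le t<l}\langle\psi_j,\psi_l\rangle^2=O(1)$. Summing over t gives (4.3). □

**Lemma 4.3** *With δ = log log L / log L, we have $-\log\det G=O(L\sqrt\delta)$.*

**Proof.** *Choosing a scale.* Let h = ⌈log L⌉. The intervals (k/h, kh], for $k=h,h^3,h^5,\dots\le\sqrt L$, are disjoint, and their number is of order 1/δ. By (4.3), some such k satisfies

$$\sum_{k/h<l-j\le kh}(l-j)R_{lj}^2=O(L\delta).\tag{4.4}$$

*Using greediness.* For $k_0<s\le m-k+1$, let W = {s, …, s+k−1}, and let W⁺ be the set of later indices. Write $a_W$ for the vector a with its entries outside W set to zero. Put $E_s=\|a_W\|^2/k\ge1$.

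For l ∈ W, the entry $(Ra_W)_l$ is the rescaled inner product of $\psi_l$ with $r^{(s-1)}$. By the greedy rule its magnitude is at most $\chi_s$. For l < s it vanishes. Thus

$$\|Ra_W\|^2\le k\chi_s^2+\|R_{W^+,W}\,a_W\|^2.$$

Comparing $\|Ra_W\|^2$ with $\|a_W\|^2$ gives

$$1-\frac{\chi_s^2}{E_s}\le\Delta_s:=\|(R^{\mathsf T}R-I)_{W,W}\|_F+\frac{\|R_{W^+,W}\,a_W\|^2}{\|a_W\|^2}.\tag{4.5}$$

*Summing the errors.* We claim that $\sum_s\Delta_s=O(L\delta)$. Each matrix entry lies in at most k of the blocks W × W. By (4.2) and Cauchy–Schwarz, the first terms in (4.5) sum to $O(\sqrt{kL})=O(L^{3/4})$.

For the second terms, split $R_{W^+,W}=X+Y$, where X keeps the entries with l−j ≤ k/h. The matrix X has bounded norm by Lemma 4.2, and it acts only on the last k/h coordinates of W. Since $\|a_W\|^2\ge k$, (4.1) gives

$$\sum_s\frac{\|Xa_W\|^2}{\|a_W\|^2}=O(L/h).$$

An entry (l, j) lies in at most min(k, l−j) of the blocks W⁺ × W. Use (4.4) when l−j ≤ kh. When l−j > kh, use k ≤ (l−j)/h and (4.3). The result is

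$$\sum_s\|Y\|_F^2=O(L\delta+L/h).$$

Since 1/h = O(δ), the claim follows.

*Bounding the pivots.* By (4.1),

$$\log d_s^{-2}=\log(E_s/\chi_s^2)+\log(a_s^2/E_s).$$

For x ≥ 1 we have $\log x\le\sqrt{x-1}$. With (4.5) and $\chi_s\ge1$, this bounds the first term by $\sqrt{E_s\Delta_s}$. Since $\sum E_s=O(L)$, these terms sum to at most $O(L\sqrt\delta)$.

By concavity, the second term is at most $\log a_s^2-k^{-1}\sum_{t\in W}\log a_t^2$. On summing over s, all but O(k) boundary terms cancel. Each of those is O(log L) by (4.1). The fewer than k indices $s>k_0$ not covered above also have $\log d_s^{-2}=O(\log L)$. Therefore

$$\sum_{s>k_0}\log d_s^{-2}=O(L\sqrt\delta).$$

Finally, the Gram matrix of the first $k_0$ atoms has trace $k_0$, and its eigenvalues $\lambda_i$ are at least β by Theorem 2.1(a). So

$$\sum_{s\le k_0}\log d_s^{-2}=\sum_i(\lambda_i-1-\log\lambda_i)\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}=O(1).$$

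As $\det G=\prod d_s^2$, the lemma follows. □

**Proof of Theorem 4.1.** The matrix G has trace m. By the arithmetic–geometric mean inequality, any m−1 of its eigenvalues have product at most e. Hence $\lambda_{\min}(G)\ge\det G/e$.

The vector $\hat\alpha_\tau-\hat\alpha_{\tau'}$ is supported on the selected atoms, and its image under Φ has norm at most τ′. Therefore

$$\|\hat\alpha_\tau-\alpha_0\|\le\|v\|+\tau'\sqrt{e/\det G}\le\exp\big(O(L\sqrt\delta)\big).\qquad\square$$

## 5 Comparison to Other Work

### 5.1 Guarantees for Greedy Recovery

Tseng [11] and Cai and Wang [1] continue the analysis of [3] under conditions ensuring that OGA selects correct atoms. Makurin, Malykhin, Ryutin and Temlyakov [7] exclude wrong selections by stopping on the size of the correlation, which is a different rule from ours.

Approximation bounds allow wrong selections. Tropp's N-step bound [10] implies stability when τ is of order $\sqrt N/(1-2\beta)$. Livshitz [6] shows that 2N steps reach three times the best N-term error when MN ≤ 1/20, which implies stability there with τ = 3. Zhang [13] obtains stable coefficients after 30N steps when the restricted isometry constant of order 31N is at most 1/3.

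Theorem 2.1 covers every β < 1/2 with a factor independent of N. Theorem 3.1 shows that the order of this factor cannot be lowered.

### 5.2 Counterexamples and Methods

The closest published negative result we know is Proposition 1 of Siegel and Xu [9]. It shows that the third OGA iterate can have arbitrarily large ℓ¹ representation norm for a general dictionary. Under our hypothesis, blow-up requires a number of steps of order 1/M. The examples in [2, 4] show failure of exact recovery at a coherence threshold, whereas ours stay a fixed fraction below the threshold.

Several ingredients come from earlier work:

- Estimate (2.2) is a form of the projected coherence bounds of Herzet, Soussen, Idier and Gribonval [4].
- Charging wrong selections to the noise energy is the approach of [6].
- The decoys and correct atoms have, up to signs, the simplex geometry used in [2, 4].
- Triangular matrices with moderate diagonal and huge inverse are familiar from Kahan [5]. Lemma 3.3(a) is the standard losslessness of all-pass filters [8].
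- Theorem 4.1 is similar in spirit to Wilkinson's subexponential growth bound for complete pivoting [12].

### 5.3 Scope

These are worst-case results, with specially built dictionaries and adversarial noise. They do not assert instability for random noise or for any standard dictionary. The constant $c_0$ produced by the proof is very small, so the examples have β close to 1/2.

Two questions remain open. We have determined $\tau_*(\beta)$ only up to an absolute constant. For fixed β and τ > 1 in the unstable range, we also have not decided whether $\log\Lambda_N=O(N^a)$ for some a = a(β,τ) < 1.

## References

[1] T.T. Cai and L. Wang (2011) Orthogonal matching pursuit for sparse signal recovery with noise. *IEEE Trans. Inform. Theory* **57**, 4680–4688.

[2] T.T. Cai, L. Wang and G. Xu (2010) Stable recovery of sparse signals and an oracle inequality. *IEEE Trans. Inform. Theory* **56**, 3516–3522.

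[3] D.L. Donoho, M. Elad and V.N. Temlyakov (2006) Stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inform. Theory* **52**, 6–18. Also IMI Preprint 2004:06.

[4] C. Herzet, C. Soussen, J. Idier and R. Gribonval (2012) Coherence-based partial exact recovery condition for OMP/OLS. arXiv:1211.7283.

[5] W. Kahan (1966) Numerical linear algebra. *Canad. Math. Bull.* **9**, 757–801.

[6] E. Livshitz (2010) On the optimality of Orthogonal Greedy Algorithm for M-coherent dictionaries. arXiv:1003.5349.

[7] M. Makurin, Yu. Malykhin, K. Ryutin and V. Temlyakov (2026) Some theoretical and practical results on noisy signals recovery. arXiv:2609.11765.

[8] P.A. Regalia, S.K. Mitra and P.P. Vaidyanathan (1988) The digital all-pass filter: a versatile signal processing building block. *Proc. IEEE* **76**, 19–37.

[9] J.W. Siegel and J. Xu (2021) Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000.

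[10] J.A. Tropp (2004) Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* **50**, 2231–2242.

[11] P. Tseng (2009) Further results on stable recovery of sparse overcomplete representations in the presence of noise. *IEEE Trans. Inform. Theory* **55**.

[12] J.H. Wilkinson (1961) Error analysis of direct methods of matrix inversion. *J. ACM* **8**, 281–330.

[13] T. Zhang (2010) Sparse recovery with orthogonal matching pursuit under RIP. arXiv:1005.2249.
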